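# Derivable Itemsets in Real-valued Datasets: A Square-root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary dataset with $N$ transactions, the support of any itemset with more than $\log_2 N+1$ items follows from the supports of its subsets. We find the corresponding law for real-valued data under Tatti's copula support, which averages the ordinary support over random thresholds. The largest non-derivable itemset has size $\sqrt N$, up to a power of $\log N$. Moreover, whenever a dataset has that many items, the itemsets up to this size determine its entire table of ranks. Earlier identifiability theorems give only a bound linear in $N$. Our proof shows that two datasets with equal supports must differ essentially along a few lines, and then reduces the question to a moment problem in one variable. We also give a deduction rule that recovers every copula support from the itemsets of size at most $h$, with error $O(1/h^2+1/N)$ regardless of the number of items.

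## I. Introduction

A pattern miner typically reports many itemsets whose supports already follow from those of smaller itemsets. For binary data this redundancy is well understood. Calders and Goethals [2] showed that in a dataset with $N$ transactions every itemset with more than $\log_2N+1$ items is derivable from its subsets. Finding such a theory for other pattern classes has been singled out as an important open problem [3].

Tatti [1] extended itemsets to real-valued data. Binarizing at fixed thresholds destroys information, so he drew the thresholds at random and averaged the resulting supports. The outcome, the *copula support*, depends only on the ranks of the values. His paper closes by asking how the large output of the resulting miner can be reduced.

Two basic questions follow. Does the averaging recover the information that a fixed threshold loses? And from what size on do itemsets say nothing new? We show that the two questions have one answer. Itemsets of size at most $\sqrt N(\log N)^{O(1)}$ determine the whole rank table, provided that the dataset has that many items. On the other hand, there are non-derivable itemsets with more than $\sqrt N$ items. We assume only that there are no ties, as in [1].

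Copula supports are the moments of a mixture of $N$ product distributions, and the known theorems on such mixtures give the bound $2N-1$ [5], [6], [8]. A linear bound is unavoidable for arbitrary real parameters: for a polynomial $P$ of degree $N$, the roots of $P(x)=c$ have the same first $N-1$ power sums for every $c$. A better bound therefore has to use the special form of ranks. We use that they are small integers.

If an item could be repeated inside an itemset, a classical argument with Chebyshev polynomials would give a square-root bound. The difficulty is that every item can be used only once, and the columns may all be different. We show that in any counterexample the powers of some item can nevertheless be written as combinations of itemsets. To do so we combine a linear version of Kneser's theorem with bounds for integer points on plane curves.

Section II fixes the notation and Section III states the main theorem. Sections IV–VI prove it. Section VII treats approximate deduction. Related work is discussed in Section VIII, and Section IX concludes. Two technical proofs are given in the Appendix.

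## II. Preliminaries and Notation

A *dataset* $D$ consists of $N$ transactions over $K$ real-valued items, with no ties within an item. Write $[N]=\{0,\ldots,N-1\}$. Replacing each value by the number of smaller values in its column gives the *rank table* $R(D)$, a set of $N$ points in $[N]^K$. The *copula support* [1] of an itemset $X$ is
$$
cp(X;D)=\frac1N\sum_{v\in R(D)}\ \prod_{j\in X}\frac{v_j}{N-1}.
$$
This is the probability that a random transaction covers $X$ when each item $j$ is independently set to 1 with probability $v_j/(N-1)$.

We call $X$ *derivable* in $D$ if every dataset with $N$ transactions that has the same supports as $D$ on the proper subsets of $X$ also has the same support on $X$. Let $nd(N)$ be the largest size of a non-derivable itemset over all datasets with $N$ transactions.

Let $T$ be a set of items and let $\Gamma\subset\mathbb Z^T$ be finite. We identify an item with its coordinate function on $\Gamma$. For $S\subseteq T$, let $V_S\subseteq\mathbb Q^\Gamma$ be the space of functions given by multilinear polynomials in the items of $S$, constants included. For subspaces $U$ and $W$, let $UW$ be the span of their pointwise products. Thus $V_SV_{S'}=V_{S\cup S'}$ when $S$ and $S'$ are disjoint. We write $\mathbb Q[x]_{\le a}$ for the polynomials of degree at most $a$ in an item $x$.

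Logarithms are natural unless a base is shown, and $N$ is assumed to exceed an absolute constant. We rely on two published results. The first is Kneser's theorem for spaces of functions.

**Proposition 1** ([10]). *Let $U,W\subseteq\mathbb Q^\Gamma$ be subspaces containing the constants, and let $H=\{h: hUW\subseteq UW\}$ be the stabilizer of $UW$. Then $\dim UW\ge\dim U+\dim W-\dim H$.*

**Proposition 2** ([12], [13]). *There is an absolute constant $\kappa\ge1$ such that a polynomial in two variables, irreducible over $\mathbb Q$ and of degree $2\le d\le\sqrt N$, has at most $d\sqrt N\log^\kappa N$ zeros in $[N]^2$.*

For absolutely irreducible curves, Pila [12] proves the bound $O_d(N^{1/d}\log^{2d+3}N)$, which we use for $d=2,3$. Binyamini, Cluckers and Novikov [13] prove the bound $d^2N^{2/d}(\log N)^{O(1)}$ with absolute constants, and $dN^{2/d}\le4\sqrt N$ for $4\le d\le\sqrt N$. A curve that is irreducible over $\mathbb Q$ but not absolutely irreducible has at most $d^2$ rational points by Bézout's theorem.

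Throughout the paper we set
$$
M=\lceil\sqrt N\rceil,\qquad \ell=\log^{\kappa+5}N,\qquad L=\lceil \ell\log N\rceil,\qquad k=L^4M .
$$

## III. Size of Non-derivable Itemsets

We now state the main result, prove its lower bound, and restate its upper bound in terms of weighted points.

**Theorem 3.**

*(a) Let $D$ and $D'$ be datasets with $N$ transactions over the same $K\ge k$ items. If $cp(X;D)=cp(X;D')$ whenever $|X|\le k$, then $R(D)=R(D')$.*

*(b) We have $\sqrt N<nd(N)\le k=\sqrt N(\log N)^{O(1)}$.*

In the setting of (a), every rank-based score of every itemset is therefore determined. This includes the trimmed supports and both $z$-scores of [1], as well as the Kendall support of [4].

**Example 1.** Take $N=4$ and let three items have the rank column $(0,1,2,3)$. Let the fourth item have the column $\pi=(1,3,0,2)$ in $D$ and $\pi'=(2,0,3,1)$ in $D'$. For $a=0,1,2$, the sums $\sum_i i^a\pi(i)$ and $\sum_i i^a\pi'(i)$ agree, with values $6,9,21$. For $a=3$ they are $57$ and $51$. Hence the itemset of all four items is non-derivable, which cannot happen in binary data with four transactions.

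*Proof of the lower bound in (b).* Let $d=\lfloor\sqrt N\rfloor$. As $\pi$ ranges over the permutations of $[N]$, the vector $(\sum_i i^a\pi(i))_{a=1}^d$ takes at most $N^{d(d+5)/2}<N!$ values. So two different permutations $\pi,\pi'$ give the same vector. Let $a$ be the least exponent for which their sums differ. It exists because the Vandermonde matrix is invertible, and $a>d$. Take $a$ items with the identity column and one item with the column $\pi$ or $\pi'$. The two datasets agree on all proper subsets of these $a+1$ items and differ on the whole set. ∎

For the upper bound we study the difference of two rank tables. A *ghost* on $T$ is a function $\nu:\mathbb Z^T\to\mathbb Q$ that is non-zero on a finite, non-empty set, called its *carrier*, and satisfies
$$
\langle\nu,f\rangle=\sum_v\nu(v)f(v)=0
$$
for every multilinear polynomial $f$. The *marginal* of a function on $S\subseteq T$ is obtained by adding up its values over points that agree on $S$. A set $\Gamma\subseteq[N]^T$ is *regular* if every item takes every value at most twice on $\Gamma$. In particular, $|\Gamma|\le2N$.

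**Proposition 4.** *No ghost on $k$ items has values in $\{0,\pm1\}$ and a regular carrier.*

*Proof of the rest of Theorem 3.* Let $T$ be any set of $k$ items, and let $\nu$ be the difference of the indicator functions of the two rank tables restricted to $T$. If $\nu\neq0$, it contradicts Proposition 4. Hence the tables agree on any $k$ items, and in particular on any two. Since the rank of the first item identifies the transaction, $R(D)=R(D')$. For the upper bound in (b), apply (a) to the columns of an itemset with more than $k$ items. ∎

The next three sections prove Proposition 4.

## IV. Ghosts and Lines

Our first goal is to show that half of the carrier of a ghost lies on few lines, once we restrict to a suitable set of items.

We will need slightly more general carriers. A set $\Gamma\subset\mathbb Z^T$ is *nearly regular* if $|\Gamma|\le2N$ and we can *mark* at most one entry of each point so that:

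- unmarked entries lie in $[N]$, and marked entries have absolute value at most $N^2$;
- every item takes every value at most twice among its unmarked entries.

Subsets and projections of nearly regular sets are nearly regular.

**Lemma 5.** *If $|T|\ge12$ and a ghost on $T$ has a nearly regular carrier $\Gamma$, then $|\Gamma|>|T|/3$.*

*Proof.* Suppose $|\Gamma|\le|T|/3$ and fix $v\in\Gamma$. For each item, at most one other point agrees with $v$ with both entries unmarked. Hence at most one other point agrees with $v$ on more than $|T|/2+2$ items. All the remaining points differ from $v$ on at least $|T|/3$ items. Starting with the exceptional point, we can thus assign to every $w\ne v$ its own item $j(w)$ on which $w$ differs from $v$. The product of the factors $j(w)-w_{j(w)}$ is multilinear, and on $\Gamma$ it is non-zero only at $v$. This contradicts the definition of a ghost. ∎

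For a set of points $\Lambda$, a set of items $J$ and an item $x\notin J$, let $\delta(\Lambda,J,a)$ be the dimension of $V_J\,\mathbb Q[x]_{\le a}$ restricted to $\Lambda$. The item $x$ will be clear from the context. A ghost forces this dimension to be small.

**Lemma 6.** *Let $\Gamma$ be the nearly regular carrier of a ghost on $T$, with $n=|\Gamma|$. Let $J_1,\ldots,J_L\subseteq T$ be disjoint sets of more than $4M$ items each. Then there are an index $i$, a set $J\subset J_i$ with $|J_i\setminus J|=4M$, and an item $x\in J_i\setminus J$ such that at most $3n/L$ points have a marked entry in $J_i$, and $\delta(\Gamma,J,4M)\le6n/L$.*

*Proof.* The stabilizer of $V_T$ is a subalgebra of $\mathbb Q^\Gamma$ containing the constants, so it is spanned by the indicators of the parts of a partition. The product of the ghost with such an indicator is again a ghost. By Lemma 5, the stabilizer has dimension at most $3n/|T|\le n/L$.

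The stabilizer of any $V_S$ is contained in that of $V_T=V_SV_{T\setminus S}$. Applying Proposition 1 repeatedly gives
$$
\sum_{i=1}^L\dim V_{J_i}\le n+(L-1)n/L\le2n .
$$
There are at most $n$ marks. So for some $i$, both $\dim V_{J_i}$ and the number of marks in $J_i$ are at most $3n/L$.

Obtain $J$ by removing any $4M$ items from $J_i$, and put them back one at a time. One step, say adding $x$ to a space $U\supseteq V_J$, raises the dimension by at most $3n/(4ML)$. Let $U_a=U\,\mathbb Q[x]_{\le a}$. Multiplication by $x$ maps $U_a/U_{a-1}$ onto $U_{a+1}/U_a$, so the increments of $\dim U_a$ do not increase. Hence $\dim U_{4M}\le6n/L$. ∎

Next we show that items which are far from linear in $x$ force the dimension to be large. This is where integrality enters. Let $\mathcal P$ be the set of primes in $(M,2M]$. By the prime number theorem, $|\mathcal P|\ge M/\log N$.

**Lemma 7.** *Let $Z\subseteq[N]^2$ have at most $2N$ points, no $M$ of them on a line. On average over $p\in\mathcal P$, the set $Z$ occupies at least $|Z|/\log^{\kappa+3}N$ residue classes modulo $p$.*

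The proof is in Appendix A. We call an item $y$ *wild* on $\Lambda$ if every equation $y=\alpha x+\beta$ holds at fewer than $M$ points of $\Lambda$.

**Lemma 8.** *Let $\Lambda$ be a nearly regular set of $m\ge M$ points with no marks in $J\cup\{x\}$. If at least $\ell m/M$ items of $J$ are wild on $\Lambda$, then $\delta(\Lambda,J,2M)\ge m/\ell$.*

*Proof.* Write $\delta=\delta(\Lambda,J,2M)$, and let $u$ be the number of wild items. Fix $p\in\mathcal P$. Let $\Lambda_r$ consist of the points with $x\equiv r\pmod p$. Let $d_r$ be the dimension over $\mathbb F_p$ of the multilinear functions of $J$ on $\Lambda_r$. Over $\mathbb F_p$, the indicator of $\Lambda_r$ is a polynomial in $x$ of degree $p-1$. Reduction modulo $p$ cannot raise the rank of an integer matrix, so $\sum_r d_r\le\delta$.

At most $d_r$ items of $J$ take more than $d_r$ values modulo $p$ on $\Lambda_r$. To see this, start from the constants and add such items one at a time. If an item $y$ did not enlarge the space of multilinear functions, the space would be invariant under multiplication by $y$. It would then contain $\mathbb F_p[y]$, whose dimension exceeds $d_r$.

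Let $c_{y,r}$ be the number of values of $y$ modulo $p$ on $\Lambda_r$, and sum over the wild items. If $|\Lambda_r|\le u$, the sum is at most $ud_r+d_r|\Lambda_r|\le2ud_r$. Otherwise it is at most $u|\Lambda_r|\le|\Lambda_r|^2$. Therefore
$$
\frac1u\sum_{y\text{ wild}}\sum_r c_{y,r}\le2\delta+\frac1u\sum_r|\Lambda_r|^2. \tag{1}
$$

Now average (1) over $p$. The inner sum on the left counts the residue classes occupied by the projection of $\Lambda$ to $(x,y)$. This projection has at least $m/2$ points and satisfies the assumption of Lemma 7.

On the right, $\sum_r|\Lambda_r|^2$ counts ordered pairs of points with congruent values of $x$. At most $2m$ pairs have equal values. Any other pair is congruent modulo at most one prime of $\mathcal P$, because these primes exceed $\sqrt N$. So the average is at most $2m+m^2/|\mathcal P|$. Using $u\ge\ell m/M\ge\ell$, we get
$$
\frac{m\log^2N}{2\ell}\le2\delta+\frac{2m}{\ell}+\frac{m\log N}{\ell},
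$$
which implies $\delta\ge m/\ell$. ∎

A *$J$-line* is a set of at least $M$ points on which all items of $J$ are affine functions of one common parameter.

**Proposition 9.** *Let $\Gamma$ be the nearly regular carrier of a ghost on $T$. Let $J_1,\ldots,J_L\subseteq T$ be disjoint sets of more than $LM$ items each. Then for some $i$ and some $J\subseteq J_i$ with $|J_i\setminus J|\le LM$, at least half of $\Gamma$ is covered by at most $2M$ $J$-lines contained in $\Gamma$.*

*Proof.* Take $i$, $J$ and $x$ from Lemma 6, and discard the points with a mark in $J_i$. We maintain a partition of the remaining points into classes of at least $M$ points, together with a degree $a$. Initially $a=4M$ and there is one class, which is large enough by Lemma 5. The potential $\Phi=\sum_\Lambda\delta(\Lambda,J,a)$ starts at no more than $6n/L$.

Suppose that for some class $\Lambda$ and some $y\in J$, a function $h=y-\alpha x-\beta$ vanishes on exactly the subset $\Lambda_0$, where $M\le|\Lambda_0|<|\Lambda|$. Put $\Lambda_1=\Lambda\setminus\Lambda_0$. The functions in $hV_{J\setminus\{y\}}\mathbb Q[x]_{\le a-1}$ belong to $V_J\mathbb Q[x]_{\le a}$ and vanish on $\Lambda_0$, while $h$ has no zero on $\Lambda_1$. Hence
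$$
\delta(\Lambda,J,a)\ge\delta(\Lambda_0,J,a)+\delta(\Lambda_1,J\setminus\{y\},a-1). \tag{2}
$$
We then make one of two moves.

1. If $|\Lambda_1|\ge M$, we split $\Lambda$ into $\Lambda_0$ and $\Lambda_1$, remove $y$ from $J$, and lower $a$ by one. By (2), $\Phi$ does not increase. There are never more than $2N/M\le2M$ classes, so this move occurs fewer than $2M$ times, and always $a>2M$.
2. If $|\Lambda_1|<M$, we discard $\Lambda_1$ and keep $J$ and $a$. The item $x$ takes at least $|\Lambda_1|/2$ values on $\Lambda_1$, so by (2) the potential drops by at least $|\Lambda_1|/2$. These moves discard at most $12n/L$ points in total.

When no move is possible, every item of $J$ is either affine in $x$ or wild on each class. Discard each class $\Lambda$ with at least $\ell|\Lambda|/M$ wild items. By Lemma 8 these classes contain at most $\ell\Phi\le6\ell n/L$ points. Then remove from $J$ all items that are wild on some surviving class. There are at most $2\ell M$ of them.

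The surviving classes are $J$-lines. We have discarded at most $(6\ell+15)n/L\le n/2$ points and removed at most $(2\ell+6)M\le LM$ items from $J_i$. ∎

## V. Covering the Remaining Points

Proposition 9 keeps only a small fraction of the items, so we cannot simply iterate it. We first pass to a ghost whose items satisfy many linear relations. Lines found on a few items will then extend to almost all items.

**Proposition 10.** *If Proposition 4 fails, there is an integer-valued ghost $\nu$ on a set $T$ with $L^3M/4\le|T|\le k$ and $\log\|\nu\|_1\le4\log^2N$, whose carrier $\Gamma$ is nearly regular, and whose items span a subspace of $\mathbb Q^\Gamma$ of dimension at most $24M\log N$.*

*Proof.* We proceed in rounds, starting from a counterexample to Proposition 4. Each round begins with an integer-valued ghost $\nu$ on a set $T$ of at least $k/2$ items, with a regular carrier $\Gamma$.

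Apply Proposition 9 with blocks of size $\lfloor|T|/L\rfloor$. We obtain $J$ and a set $\Gamma_1$ of covered points, on which the items of $J$ have rank at most $4M$. A linear form in these items is therefore determined on $\Gamma_1$ by its values at a fixed set of at most $4M$ points.

Call $U\subseteq J$ *dissociated* if its subset sums are distinct functions on $\Gamma_1$. Then $2^{|U|}\le(kN)^{4M}$, so $|U|\le12M\log N$. Let $U_1$ be a maximal dissociated subset of $J$, let $U_2$ be a maximal dissociated subset of $J\setminus U_1$, and put $J'=J\setminus(U_1\cup U_2)$. Note that $|J'|\ge L^3M/4$. By maximality, for every $y\in J'$ and $i=1,2$, there is a form
$$
e_{i,y}=y-\lambda_{i,y}
$$
that vanishes on $\Gamma_1$, where $\lambda_{i,y}$ is a combination of the items of $U_i$ with coefficients $0,\pm1$.

Suppose some $e_{i,y}\nu$ has a non-zero marginal on $T\setminus(U_i\cup\{y\})$. This marginal is a ghost with a regular carrier of at most half the size, and we start a new round with it. A round multiplies $\|\nu\|_1$ by at most $N^2$ and loses at most $12M\log N+1$ items. The carrier can be halved at most $\log_2(2N)$ times. Hence we always keep at least $k/2$ items, and we reach a round in which all these marginals vanish.

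Consider that last round. If $e_{i,y}(v)\ne0$ for some $v\in\Gamma$, then another point $v'\in\Gamma$ agrees with $v$ outside $U_i\cup\{y\}$, and
$$
\nu(v)e_{i,y}(v)+\nu(v')e_{i,y}(v')=0. \tag{3}
$$
Here $v'$ is unique and does not depend on $i$ or $y$, by regularity applied to any item outside $J$.

Suppose that both $e_{1,y}(v)\ne0$ and $e_{2,y'}(v)\ne0$. Since $U_1$, $U_2$ and $J'$ are disjoint, $y=y'$, and $v$ and $v'$ differ only in $y$. In particular, $e_{1,y''}(v)=0$ for all $y''\ne y$. Let $\bar v$ be $v$ with its $y$-entry changed to $\lambda_{1,y}(v)$, and mark this entry. All forms $e_{1,\cdot}$ vanish at $\bar v$. A multilinear polynomial $f$ is affine in $y$, so (3) gives
$$
\nu(v)f(v)+\nu(v')f(v')=\big(\nu(v)+\nu(v')\big)f(\bar v).
$$
The weight on the right is non-zero by (3), because $e_{1,y}(v)\ne e_{1,y}(v')$. Replace each such pair by $\bar v$ with this weight. The point $\bar v$ differs from all other points outside $J$, so we obtain a ghost with a nearly regular carrier.

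Every point now satisfies all equations $e_{1,\cdot}=0$ or all equations $e_{2,\cdot}=0$. Hence the items of $J'$ have rank at most $|U_1|+|U_2|\le24M\log N$.

It remains to restrict to $J'$. If the marginal on $J'$ is non-zero, we take it. Otherwise, since at most two points can agree on $J'$, some two points agree on $J'$ and have opposite weights. They differ in an item $j\notin J'$, and we take the marginal of $j\cdot\nu$, which is non-zero. In both cases the result is a ghost on $J'$ with norm at most $2N^2\cdot N^{2\log_2(2N)}$. ∎

From now on, $\nu$, $T$ and $\Gamma$ are as in Proposition 10.

**Proposition 11.** *There are disjoint sets $S,W\subseteq T$ with $|W|\ge|T|/2$, and a set $Z\subseteq\Gamma$, such that*

1. *any two points of $\Gamma$ differ in an item of $S$;*
2. *$\Gamma\setminus Z$ is a union of at most $4M\log N$ $W$-lines;*
3. *no non-zero function on $Z$ is orthogonal to $V_S$.*

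*Proof.* Assign the items independently to blocks $J_1,\ldots,J_L$, using each block with probability $1/(4L)$ and leaving the item unassigned otherwise.

By the rank bound, sets of items span at most $\exp(O(M\log^2N))$ different subspaces. Suppose such a subspace misses more than $|T|/\log^2N$ items. The number of missed items in a given block has mean at least $L^2M/(16\log^2N)$. By Chernoff's bound and a union bound, we can fix the blocks so that this number exceeds $LM$ for every block and every such subspace. We can also require that each block has more than $LM$ items, and that the blocks together have at most $|T|/3$ items.

Consequently, if $J\subseteq J_i$ and $|J_i\setminus J|\le LM$, then the span of $J$ contains all but $|T|/\log^2N$ items. Let $S$ be the union of the blocks and of a set of items that forms a basis for the span of $T$. This gives property 1.

The *core* of a set $Z\subseteq\Gamma$ is the union of the carriers of all functions on $Z$ orthogonal to $V_S$. If the core is non-empty, a generic combination of these functions is non-zero on all of it. By property 1, the core is then the carrier of a ghost on $S$.

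Start with $Z=\Gamma$. While the core of $Z$ is non-empty, apply Proposition 9 to it with our blocks, and remove the covered points from $Z$. The new core lies in the uncovered part of the old one. So after at most $2\log N$ steps the core is empty, which is property 3.

A $J$-line remains a line for all items in the span of $J$. Let $W$ consist of the items outside $S$ that lie in the span of every set $J$ produced above. Then $|W|\ge|T|/2$, and property 2 holds. ∎

## VI. Expressing Powers with Itemsets

We now use the lines to write the powers of one item as multilinear polynomials in the other items. Put $A=\lceil M\log^3N\rceil$.

**Lemma 12.** *There is an item $y\in W$ with at most $M$ marked entries such that, for every $a\le A$, some $f_a\in V_{W\setminus\{y\}}$ equals $y^a$ on $\Gamma\setminus Z$.*

*Proof.* Place the $W$-lines at the leaves of a balanced binary tree, and identify each node with the union of the lines below it. On a node with $g$ lines, the items of $W$ have rank at most $2g$. The sum of $g$ over all nodes is at most $4M\log^2N$.

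Choose uniformly at random an item $y\in W$ and, for every power of two $q\le A$, a family of $8q$ *pools* of $\lceil LM/q\rceil$ items of $W$ each. All pools are disjoint and avoid $y$. They use at most $16LM\log N<|W|$ items in total.

Call a node *$q$-good* if, for at least $4q$ of the pools belonging to $q$, the item $y$ equals an affine function of the pool on that node. Otherwise call it *$q$-bad*.

Every leaf is $q$-good. Indeed, an item that is constant on a line is marked at all but two of its points, so at most one item is constant there. Every pool has at least two items, and $y$ is affine in any non-constant one.

Now consider a node with $g$ lines and one pool. Among $y$ and the items of the pool, at most $2g$ lie outside the span of the others. By symmetry, $y$ does so with probability at most $2gq/(LM)$. By Markov's inequality, the node is $q$-bad with probability at most $4gq/(LM)$.

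The expected number of $q$-bad nodes is thus at most $16q\log^2N/L$. There are at most $\log N$ values of $q$. So with probability at least $1-16\log^3N/L$, there are fewer than $q$ $q$-bad nodes for every $q$. Moreover, at most $2M$ items have more than $M$ marks. Fix a choice for which the bounds on bad nodes hold and $y$ has at most $M$ marks.

Fix $q$. Starting from the root and splitting $q$-bad nodes, we cover $\Gamma\setminus Z$ by $m\le q$ good nodes. Consider a term $y^c\prod_{j\in X}j$, where $X$ lies in the pools of $q$, with $c\ge q$ and $c+|X|<2q$. The set $X$ meets fewer than $q$ pools. We can therefore assign to the $m$ nodes distinct pools that avoid $X$, together with affine functions $\lambda_1,\ldots,\lambda_m$ of these pools, such that
$$
(y-\lambda_1)\cdots(y-\lambda_m)=0\quad\text{on }\Gamma\setminus Z .
$$
Use this identity to substitute for $y^m$. The term becomes a combination of terms of the same form with smaller $c$ and no larger $c+|X|$.

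Repeating the substitution, we write each $y^c$ with $c<2q$ as a polynomial in $y$ of degree less than $q$, whose coefficients are multilinear in the pools of $q$. Apply this to $y^a$ for each $q$ in decreasing order. The pools for different $q$ are disjoint, so the coefficients stay multilinear. After $q=1$, the item $y$ has disappeared. ∎

The last ingredient is a variant of the bound of Borwein, Erdélyi and Kós [18] that tolerates a few outlying points. It is proved in Appendix B.

**Lemma 13.** *Let $F:\mathbb Z\to\mathbb Z$ be non-zero somewhere in $[N]$, and non-zero at no more than $M$ points outside $[N]$. Assume $\log\|F\|_1\le5\log^2N$. Then $\sum_cF(c)c^a\ne0$ for some $0\le a\le A$.*

*Proof of Proposition 4.* Suppose the proposition fails. Take the objects given by Propositions 10 and 11 and Lemma 12, with $f_0=1$.

The function $e=yf_{a-1}-f_a$ lies in $V_W$ and vanishes outside $Z$. Since $S$ and $W$ are disjoint, $e\nu$ is orthogonal to $V_S$. Property 3 gives $e\nu=0$, so $e=0$ on $\Gamma$. By induction, $f_a=y^a$ on all of $\Gamma$. Hence
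$$
\langle\nu,gy^a\rangle=0\qquad\text{for all } g\in V_S \text{ and } a\le A. \tag{4}
$$

At most $3M$ points have a value of $y$ that occurs as a marked entry of $y$, while $|\Gamma|>3M$ by Lemma 5. So some value $c^*\in[N]$ is taken by $y$ at exactly one or two points of $\Gamma$. By property 1 we can choose $g$, equal either to $1$ or to an item of $S$, so that
$$
F(c)=\sum_{v\,:\,v_y=c}\nu(v)g(v)
$$
is non-zero at $c^*$. We have $\|F\|_1\le N^2\|\nu\|_1$, and only marked entries lie outside $[N]$. Thus $F$ satisfies the assumptions of Lemma 13, which contradicts (4). ∎

This completes the proof of Theorem 3.

## VII. Approximate Deduction

Theorem 3 concerns exact supports. If a small error is acceptable, an explicit linear rule suffices, and the same square root appears.

**Proposition 14.** *For every $h\ge1$ and every itemset $X$, there is a linear combination $b(X)$ of the copula supports of the subsets of $X$ of size at most $h$, with coefficients depending only on $h$ and $|X|$, such that*
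$$
0\le b(X)-cp(X;D)\le\frac{44}{h^2}+\frac3N .
$$

*Proof.* Let $n=|X|\ge1$ and $m=\lfloor h/2\rfloor+1$. Let $Y$ be the number of items of $X$ that are 0 in a randomly binarized random transaction, so that $cp(X;D)=\Pr(Y=0)$. The formula
$$
P(n\sin^2\phi)=\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^4
$$
defines a polynomial of degree $2(m-1)\le h$. It satisfies $P(0)=1$ and $0\le P(t)\le\min\{1,n^2/(m^2t)^2\}$ on $(0,n]$. Hence $b(X)=\mathrm E[P(Y)]$ has the required form, and $b(X)\ge cp(X;D)$.

For $t\ge1$, put $\gamma=1-e^{-1/t}\ge1/(2t)$. Every rank column is a permutation of $[N]$, so Hölder's inequality gives
$$
\Pr(Y\le t)\le e\,\mathrm E[e^{-Y/t}]\le\frac eN\sum_{r=0}^{N-1}\Big(1-\frac{\gamma r}{N-1}\Big)^n\le e\Big(\frac1N+\frac{2t}n\Big).
$$
Therefore
$$
b(X)-cp(X;D)\le\int_0^1\Pr\Big(1\le Y\le\frac{n}{m^2\sqrt s}\Big)ds\le e\Big(\frac1N+\frac4{m^2}\Big).
$$
Since $m>h/2$, the claim follows. ∎

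No linear rule with coefficients independent of $N$ improves the order $1/h^2$. To see this, let $P_h$ be the Legendre polynomial, and let $(s,y)$ have one of the two densities $1\pm P_h(2s-1)(2y-1)$ on $[0,1]^2$. Both have uniform marginals. Take $n=2h(h+1)-1$ items equal to $s$ and one item equal to $y$. As the sample grows, the two sets of supports have the same limits for all itemsets of size at most $h$. For the full itemset, the limits differ by
$$
\frac13\int_0^1s^nP_h(2s-1)\,ds=\frac1{3(n+1)}\prod_{i=1}^h\frac{n+1-i}{n+1+i}\ge\frac1{12h(h+1)} .
$$

## VIII. Related Work

Tatti [1] introduced the copula support and studied its computation and its normalisation under null models. Calders et al. [4] had earlier proposed a rank-based support that generalises Kendall's $\tau$. Derivability for binary data is due to Calders and Goethals [2], and Mielikäinen [3] surveys such condensed representations. The logarithmic bound of [2] rests on binary supports being multiples of $1/N$. Copula supports are far finer, and Theorem 3(b) shows that the bound does not carry over.

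The closest upper bounds come from mixture models. Teicher [5] showed that a mixture of $N$ binomial distributions is identifiable from $2N-1$ trials. The same number of variables suffices for product distributions whose parameters are distinct within each variable [6], [8], and Gordon et al. [9] give quantitative versions. Allman et al. [7] need only logarithmically many variables, but their result holds for generic parameters. Theorem 3 holds for every rank table.

Square-root bounds for vanishing moments in one variable are due to Borwein et al. [18]. Krasikov and Roditty [19] used them to reconstruct sequences from their subsequences, and Kós et al. [20] obtained the exponent $2/3$ for a related problem on matrices. These arguments have access to powers of the coordinates. Producing such powers from multilinear moments is the main new step here. Our lower bound is the usual pigeonhole argument for the Prouhet–Tarry–Escott problem.

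Several of our tools are borrowed. Proposition 1 is due to Mirandola and Zémor [10], and Lovitz and Petrov [22] apply a closely related inequality to tensor decompositions. Lemma 7 combines the determinant method [11], used as in the inverse sieve theorems of Helfgott and Venkatesh [14] and Walsh [15], with a common-factor argument for planar point sets in the style of Davis [17]. Inequality (2) is the residual construction familiar from Cayley–Bacharach theory [16]. Dissociated sets and random sampling of spanning sets are standard devices.

Proposition 14 applies the approximate inclusion–exclusion method of Linial and Nisan [21] with the Jackson kernel. For general binary data that method needs subsets of size about $\sqrt{|X|}$. The uniform marginals of ranks remove the dependence on $|X|$.

## IX. Concluding Remarks

We have determined, up to logarithmic factors, the size at which real-valued itemsets become redundant. From the same size on, averaging over random thresholds loses no information about the ranks.

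The upper bound uses only that each column consists of distinct small integers. Hence it also applies to the products of raw values in any table with distinct entries from $[H]$ in each column, with the bound $\sqrt H(\log H)^{O(1)}$.

Three questions remain. First, our power of $\log N$ is large, so the upper bound is an asymptotic statement, and the right power is unknown. Second, Theorem 3 proves uniqueness but gives no efficient procedure for recovering the ranks. Third, we have excluded ties. Binary data is the extreme case of ties, and it would be interesting to see how the law moves from $\log N$ to $\sqrt N$ as the number of distinct values grows.

## Appendix

### A. Proof of Lemma 7

Put $Q=|Z|/\log^{\kappa+3}N$, and suppose that the average number of classes is below $Q$. Let $d=\lfloor M/(10\log N)\rfloor$. Let $\rho$ be the rank of the matrix that evaluates all monomials of degree at most $2d$ on $Z$.

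A non-zero $\rho\times\rho$ minor has absolute value at most $(2N\cdot N^{2d})^\rho$. If $Z$ occupies $Q_p$ classes modulo $p$, the matrix has rank at most $Q_p$ modulo $p$. So $p$ divides the minor at least $\rho-Q_p$ times. Hence
$$
(\rho-Q)\,|\mathcal P|\log M\le\rho\,(2d\log N+\log 2N)\le\rho M/4 .
$$
Since $|\mathcal P|\log M\ge M/2$, we obtain $\rho\le2Q$.

Let $I$ be the space of polynomials of degree at most $d$ that vanish on $Z$. Its codimension is at most $2Q<d^2/2$, so $I\ne0$. Let $G$ be the greatest common divisor of its members, and let $g=\deg G$. Then
$$
2Q\ge\binom{d+2}2-\binom{d-g+2}2\ge\frac{gd}2,
$$
so $g\le44Q\log N/M$. Each linear factor of $G$ vanishes at fewer than $M$ points of $Z$, and Proposition 2 applies to the other irreducible factors. Thus $G$ vanishes at no more than $gM\log^\kappa N\le44Q\log^{\kappa+1}N$ points of $Z$.

The remaining points of $Z$ are common zeros of the space $\{f/G:f\in I\}$. This space has no common factor, so it contains either a non-zero constant or two coprime polynomials of degree at most $d$. In the first case no points remain. In the second, we use the classical fact that the intersection points of two such curves impose independent conditions on polynomials of degree at most $2d-2$ (see [16]). So at most $\rho\le2Q$ points remain.

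Altogether $|Z|\le46Q\log^{\kappa+1}N<|Z|$, a contradiction. ∎

### B. Proof of Lemma 13

Let $C$ be the set on which $F$ is non-zero. It has at most $M$ negative elements. By averaging over the integers $\xi\in(-N,0]$, we find one with
$$
\sum_{c\in C,\ c<\xi}\frac1{\xi-c}\le\frac{2M\log N}{N}.
$$
Let $c_0$ be the least element of $C\cap[\xi,N)$, and let $O=C\setminus[\xi,N)$, so that $|O|\le M$. Put $d=\lceil6M\log^2N\rceil$, and let $T_d$ be the Chebyshev polynomial. Define
$$
P(t)=T_d\Big(1+\frac{1-t}N\Big)\cdot\Big(1-\frac t{2N}\Big)^{\lceil4M\log N\rceil}\cdot\prod_{c\in O}\Big(1-\frac t{c-c_0}\Big).
$$
The degree of $P$ is at most $A$, and $P(c-c_0)=0$ for all $c\in O$.

Let $1\le t<N-c_0$, so that $t<2N$. The Chebyshev factor has absolute value at most 1, and so do the factors with $c\ge N$. By the choice of $\xi$, the factors with $c<\xi$ have product at most $\exp(2tM\log N/N)$. The middle factor is at most the reciprocal of this number. Hence $|P(t)|\le1$.

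On the other hand,
$$
P(0)=T_d(1+1/N)\ge\tfrac12e^{d/\sqrt N}>\|F\|_1 .
$$
Since $|F(c_0)|\ge1$, the sum $\sum_cF(c)P(c-c_0)$ is non-zero. Therefore some moment of $F$ of order at most $A$ is non-zero. ∎
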